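# The exact cost of de-Poissonizing Gaussian approximations of degenerate $U$-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a rate of Gaussian approximation can be lost when a Poisson sample of mean size $n$ is replaced by exactly $n$ observations. We consider real, symmetric, completely degenerate $U$-statistics of fixed order, normalized by their variance, whose square-integrable kernels may depend on $n$. Suppose that the Poissonized statistic is within $n^{-\alpha}$ of the normal law, in Wasserstein or in Kolmogorov distance. For $1/4<\alpha\le 1/2$, the worst error of the i.i.d. statistic in the same distance is asymptotic to an explicit constant times $(n\log n)^{-1/4}$. In this setting, the term $n^{-1/4}$ given by the de-Poissonization lemma of Bourguin, Durastanti, Marinucci and Peccati can therefore be improved by a factor $(\log n)^{1/4}$, and no more. For $1/2<\alpha<1$ the worst error is $n^{-\alpha/2+o(1)}$. The lower bounds are attained with uniform observations on the sphere.

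## 1. Introduction and Overview

### 1.1 Motivations

A common route to a quantitative central limit theorem for a $U$-statistic is to give the sample a Poisson size, apply Malliavin–Stein bounds such as those of [13, 19], and then return to a fixed size. This paper computes the worst-case price of the last step for degenerate statistics.

Write $U_n$ for the normalized Poissonized statistic, $U_n'$ for its i.i.d. version, and $Z$ for a standard Gaussian variable. Refining an argument of Dynkin and Mandelbaum [12], Bourguin, Durastanti, Marinucci and Peccati [6] proved that $\mathbb E(U_n-U_n')^2=O(n^{-1/2})$ for centered kernels of any fixed order. They applied this to needlet statistics on the sphere, including the degenerate statistics used in Sobolev tests of uniformity. Their lemma gives
$$d_W(U_n',Z)\le d_W(U_n,Z)+Cn^{-1/4},\qquad d_K(U_n',Z)\le d_K(U_n,Z)+Cn^{-1/6},\tag{1.1}$$
the second inequality by way of Chebyshev's. The same term $n^{-1/4}$ appears for kernels of order two in Peccati and Thäle [20, Theorem 2.13]. It is observed in [6] that this term creates a phase transition in the bounds: past a certain point, a better Poisson rate no longer yields a better i.i.d. rate.

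Later work avoids the extra term by treating $U_n'$ directly [8, 9, 11]. Those bounds involve fourth cumulants or contraction norms, and do not say what a given Poisson rate implies. Optimality results such as [2, 15, 18] concern one sampling scheme at a time. To our knowledge, (1.1) is still the best published general transfer result.

We show that the phase transition is real. Improving the Poisson rate from $n^{-0.26}$ to $n^{-1/2}$ improves the worst i.i.d. rate only by a constant factor. The level of this plateau is $(n\log n)^{-1/4}$ in both distances, and we find the constants.

### 1.2 Degenerate $U$-statistics and their Poissonization

Fix $m\ge1$. Let $X_1,X_2,\dots$ be i.i.d. with law $\mu$ on a space $E$, whose $\sigma$-field we may take to be countably generated. Let $N$ be an independent Poisson variable with mean $n$. For a symmetric kernel $h$ on $E^m$, put
$$S_k(h)=\sum_{I\subset[k],\,|I|=m}h(X_I),\qquad U_n=S_N(h),\qquad U_n'=S_n(h),$$
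where $[k]=\{1,\dots,k\}$ and $X_I=(X_i)_{i\in I}$.

**Definition 1.1.** A kernel is *degenerate* if its $\mu$-integral in any one variable vanishes. A real kernel $h$ is *admissible* if it is symmetric, degenerate, and $\int h^2\,d\mu^{\otimes m}=m!/n^m$.

For admissible $h$, the sequence $S_k(h)$ is a martingale with variance $\sigma_k=m!\binom km/n^m$. We have $\mathbb E\sigma_N=1$ and $\operatorname{Var}\sigma_N=O(1/n)$, and every moment of $\sigma_N$ is bounded in $n$. Thus $\operatorname{Var}U_n=1$ and $\operatorname{Var}U_n'=1+O(1/n)$. Standardizing $U_n'$ exactly would not affect our results.

**Definition 1.2.** If $X$ has distribution function $F$ and $\Phi$ is that of $Z$, the Wasserstein and Kolmogorov distances are $d_W(X,Z)=\|F-\Phi\|_1$ and $d_K(X,Z)=\|F-\Phi\|_\infty$. With $d$ denoting either one, set
$$\Lambda_d(n,\alpha)=\sup\{d(U_n',Z):\ d(U_n,Z)\le n^{-\alpha}\},$$
the supremum being over all $(E,\mu)$ and all admissible kernels of order $m$.

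We write $A\lesssim B$ if $A\le C(\log n)^CB$ for large $n$. Constants may depend on $m$, $\alpha$ and other fixed parameters, but never on $(E,\mu,h)$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. Throughout,
$$M=\log n,\qquad L=\lceil\sqrt n\log^2n\rceil,$$
so that $\mathbb P(|N-n|\ge L)\le2e^{-(\log n)^4/3}$ for large $n$. We fix a smooth function $\zeta$ with $\mathbf 1_{[-1,1]}\le\zeta\le\mathbf 1_{[-2,2]}$, and write $\check g(x)=\frac1{2\pi}\int e^{-itx}g(t)\,dt$.

### 1.3 Statement of the main results

**Theorem 1.1.** *Fix $m\ge1$ and $1/4<\alpha\le1/2$, and let*
$$\varepsilon_n=\left(\frac{2\pi^2m^2}{(\alpha-\frac14)\,n\log n}\right)^{1/4}.$$
*Then, as $n\to\infty$,*
$$\Lambda_{d_W}(n,\alpha)\sim\frac{\varepsilon_n}4,\qquad\Lambda_{d_K}(n,\alpha)\sim\frac{\varepsilon_n}{2\sqrt{2\pi}}.$$

No moment of $h$ beyond the second is assumed. The next result shows that the plateau ends at $\alpha=1/2$.

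**Theorem 1.2.** *Fix $m\ge1$ and $1/2<\alpha<1$. There is $c>0$ such that, for $d\in\{d_W,d_K\}$ and large $n$,*
$$cn^{-\alpha/2}\le\Lambda_d(n,\alpha)\le n^{-\alpha/2+o(1)}.$$

Both lower bounds come from one construction.

**Proposition 1.3.** *Fix integers $m,q\ge1$ and $J\ge2$, and let $0<c_0<1/4$. Let $\varepsilon=\varepsilon(n)$ and $b=b(n)$ satisfy*
$$n^{-1/2+c_0}\le\varepsilon\le n^{-1/4},\qquad\frac1{\sqrt n}\le b\le\min\Big\{\frac{\log n}{\sqrt n},\ \Big(1-\frac1J\Big)\frac m{n\varepsilon^2}\Big\}.$$
*For large $n$ there is an admissible kernel on the sphere $\mathbb S^q$, with the uniform law, such that*
$$d_W(U_n,Z)+d_K(U_n,Z)\le C\varepsilon^2+n^{c_0}\varepsilon e^{-2\pi^2nb^2},\tag{1.2}$$
$$d_W(U_n',Z)\ge(1-o(1))\frac\varepsilon4,\qquad d_K(U_n',Z)\ge(1-o(1))\frac\varepsilon{2\sqrt{2\pi}},\tag{1.3}$$
*where $C=C(m,J)$. For $m=2$ the kernel can be a finite sum $\sum_{\ell\ge1}a_\ell P_{\ell,q}$ with real weights, $P_{\ell,q}$ being the projection kernel onto spherical harmonics of degree $\ell$.*

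**Remark 1.1.** For $m=2$ and $\alpha=1/2$ we obtain rotation-invariant statistics of Sobolev form with
$$d_K(U_n,Z)\le n^{-1/2}\qquad\text{and}\qquad d_K(U_n',Z)\sim(2n\log n)^{-1/4}.$$
The weights $a_\ell$ may have either sign. We make no claim that the particular needlet kernels of [6] behave in this way.

**Remark 1.2.** In the examples, $S_k(h)$ essentially lives on a lattice of span $\varepsilon$, which moves by $b\varepsilon$ with each new observation. A Poisson sample size averages over the position of the lattice and damps its first harmonic by $e^{-2\pi^2nb^2}$. The variance constraint limits $b$ to $m/(n\varepsilon^2)$, and this produces $\varepsilon_n$. The lattice term in the central limit theorem goes back to Esseen [14], and for $m=1$ the sensitivity of compound Poisson approximation to centering is classical [1]. The main work is to prove that no degenerate kernel can hide more than a lattice does.

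**Remark 1.3.** The de-Poissonized theorems of [6] are stated in the smooth distance $d_2$. For admissible kernels, Taylor's formula and the martingale property give
$$|\mathbb Ef(U_n)-\mathbb Ef(U_n')|\le\tfrac12\|f''\|_\infty\,\mathbb E|\sigma_N-\sigma_n|\le C\|f''\|_\infty\,n^{-1/2}.$$
So the plateau does not occur in $d_2$.

**Remark 1.4.** Our upper bounds use degeneracy. For the larger class of all centered kernels and $1/4<\alpha\le1/2$, Theorem 1.1 and (1.1) place the worst Wasserstein error between $c(n\log n)^{-1/4}$ and $Cn^{-1/4}$. We do not determine its exact order.

### 1.4 Plan of the paper

Sections 2 and 3 prove Theorems 1.1 and 1.2, and Section 4 contains the construction. Section 5 holds the auxiliary results: quoted theorems, smoothing inequalities, inequalities for degenerate kernels, and consequences of the Poisson rate.

## 2. Proof of Theorem 1.1

### 2.1 The lower bound

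Fix $\rho\in(0,1)$. Apply Proposition 1.3 with $\varepsilon=\rho\varepsilon_n$, $b=\rho m/(n\varepsilon^2)$, $1-1/J\ge\rho$, and $c_0<(\rho^{-2}-1)(\alpha-\frac14)$. Then $2\pi^2nb^2=\rho^{-2}(\alpha-\frac14)\log n$ and $\varepsilon^2=o(n^{-1/2})$, so the right side of (1.2) is $o(n^{-\alpha})$. The lower bounds follow from (1.3) on letting $\rho\uparrow1$.

### 2.2 The upper bound

Since $\Lambda_d$ is nonincreasing in $\alpha$ and the constant in $\varepsilon_n$ is continuous, we may assume $\alpha<1/2$. Fix $\rho\in(0,1)$ and put
$$\delta=n^{-\alpha},\qquad T=\frac{2\pi\rho}{\varepsilon_n},\qquad\beta=\rho^2\big(\alpha-\tfrac14\big),\qquad\eta=\frac{\alpha-\frac14-\beta}{10},\qquad w(x)=\frac1{1+T|x|}.$$
Let $\theta(t)=\theta_0(t/T)$, where $\theta_0$ is smooth and even, with $\mathbf 1_{[-\rho,\rho]}\le\theta_0\le\mathbf 1_{[-1,1]}$.

Let $h$ be admissible with $d(U_n,Z)\le\delta$, and set $\Delta'(x)=\mathbb P(U_n'\le x)-\Phi(x)$. Write $\|\cdot\|_d$ for the $L^1$ norm if $d=d_W$, and for the supremum norm if $d=d_K$. We shall prove
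$$\|\check\theta*\Delta'\|_d\lesssim n^{-1/4-\eta/2}.\tag{2.1}$$
Lemma 5.1, with bandwidth $\rho T=2\pi\rho^2/\varepsilon_n$, then gives the upper bounds up to a factor $\rho^{-2}+o(1)$, which suffices.

**Step 1: conditioning on most of the sample.** Let $k=n-L$ and $\omega=(X_1,\dots,X_k)$. For $0\le j\le m$ put
$$D^j_\omega(x_1,\dots,x_j)=\sum_{I\subset[k],\,|I|=m-j}h(X_I,x_1,\dots,x_j).$$
For almost every $\omega$ these kernels are square-integrable and, for $j\ge1$, degenerate. Sorting the terms of $S_{k+\ell}(h)$ by their number $j$ of new observations gives
$$S_{k+\ell}(h)=Y+A_\ell+R_\ell,\qquad Y=S_k(h),\qquad A_\ell=\sum_{i=k+1}^{k+\ell}D^1_\omega(X_i),$$
where $R_\ell$ collects the terms with $j\ge2$. Denoting $L^2$ norms of kernels by $|\cdot|$, define
$$V=\sqrt nD^1_\omega\in L^2(\mu),\qquad B^2=\mathbb E[S_{k+n}(h)^2\mid\omega]=\sum_{j=0}^m\binom nj|D^j_\omega|^2,$$
$$\varphi_\omega(t)=\int e^{itD^1_\omega}\,d\mu,\qquad\psi_\omega=\sqrt n\,(\varphi_\omega-1).$$
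Since $D_\omega^1$ is centered,
$$|\psi_\omega^{(j)}(t)|\le|t|^{2-j}|V|^2/\sqrt n,\qquad j=0,1,2.\tag{2.2}$$

Lemma 5.6 provides a set $\Omega_0$ with $\mathbb P(\omega\notin\Omega_0)\lesssim n^{6\eta}\delta$ such that, for $\omega,\omega'\in\Omega_0$,
$$|V|^2\le m+Cn^{-\eta},\qquad B\le n^\eta,\qquad\sup_{|t|\le T}|\psi_\omega(t)-\psi_{\omega'}(t)|\lesssim n^{-\eta}.\tag{2.3}$$
For $\ell\le2L$ we have $\mathbb E[A_\ell^2\mid\omega]=(\ell/n)|V|^2$ and $\mathbb E[R_\ell^2\mid\omega]\le(\ell/n)^2B^2$. Hence, on $\Omega_0$,
$$T^2\,\mathbb E[A_\ell^2\mid\omega]\lesssim1,\qquad T^2\,\mathbb E[R_\ell^2\mid\omega]\lesssim n^{-1/2+2\eta}.\tag{2.4}$$

Call $g\in C^2[-T,T]$ *tame* if $|g|+T|g'|+T^2|g''|\lesssim1$. For $\omega\in\Omega_0$, (2.2) shows that $\psi_\omega$ is tame and is $O(\sqrt{\log n})$ on $[-T,T]$. The function $\varphi_\omega^L$ is also tame, because $|\varphi_\omega|\le1$ and $L/\sqrt n\lesssim1$.

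**Step 2: a multiplier that undoes Poissonization.** Let $\bar N=N$ if $|N-n|\le L$, and $\bar N=n$ otherwise. Put $\bar U=S_{\bar N}(h)$ and $\Delta(x)=\mathbb P(\bar U\le x)-\Phi(x)$. Both $\mathbb P(\bar U\ne U_n)$ and $\mathbb E|\bar U-U_n|$ are negligible, so $\|\Delta\|_d\le2\delta$.

For complex $|z|\le\log n$,
$$\mathbb E(1+z/\sqrt n)^{N-n}=\exp\{z\sqrt n-n\log(1+z/\sqrt n)\}=e^{z^2/2+o(1)}.$$
The same identity gives $\mathbb E|1+z/\sqrt n|^{2(N-n)}=e^{O(\log^2n)}$. By Cauchy–Schwarz, replacing $N$ by $\bar N$ therefore causes an error of at most $e^{-c\log^4n}$. Thus
$$\mathbb E(1+z/\sqrt n)^{\bar N-n}=e^{Q(z)},\qquad Q(z)=z^2/2+o(1)\tag{2.5}$$
uniformly on this disc, with $Q$ analytic and $Q(0)=0$. Cauchy's estimates give $|Q'|+|Q''|\lesssim1$ for $|z|\le\frac12\log n$.

Since $6\eta<\alpha$, the set $\Omega_0$ is nonempty. Fix $\omega_0\in\Omega_0$, write $\psi_0=\psi_{\omega_0}$, and define the deterministic functions
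$$\chi=\zeta(\operatorname{Re}\psi_0),\qquad G=\theta\chi\,e^{-Q(\psi_0)},$$
with $G=0$ outside $[-T,T]$.

The constant in the theorem comes from the inequality
$$|u-\sin u|\le\frac{u^2}{2\pi\sqrt\rho}+C_\rho(1-\cos u),\qquad u\in\mathbb R.\tag{2.6}$$
To prove it, note that $|u-\sin u|/u^2$ tends to $0$ at $0$ and at infinity, and is at most $1/(2\pi)$ on $2\pi\mathbb Z$. The set where it is at least $1/(2\pi\sqrt\rho)$ is therefore compact and avoids the zeros of $1-\cos u$.

Take $u=tD^1_{\omega_0}$ in (2.6) and integrate against $\sqrt n\,\mu$. On the support of $G$ we have $|\operatorname{Re}\psi_0|\le2$. Since $T^2/\sqrt n\to\infty$, it follows that there, for large $n$,
$$|\operatorname{Im}\psi_0|\le\frac{(m+o(1))T^2}{2\pi\sqrt{\rho n}}+2C_\rho\le\frac{mT^2}{2\pi\rho\sqrt n}=\sqrt{2\beta\log n}.$$
By (2.5), $|e^{-Q(\psi_0)}|\le2n^\beta$ on this support. As $\theta$, $\chi$ and $Q(\psi_0)$ are tame, so is $n^{-\beta}G$. Lemma 5.2(a) yields
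$$|\check G|\lesssim n^\beta Tw^2,\qquad\|\check G\|_1\lesssim n^\beta,\qquad\|\check G*\Delta\|_d\lesssim n^\beta\delta=n^{-1/4-10\eta}.\tag{2.7}$$

**Step 3: comparison of the two smoothed laws.** We claim that, for all $x$,
$$|\check\theta*\Delta'(x)-\check G*\Delta(x)|\lesssim n^{-\eta/2}\,\mathbb Ew(x-\bar U)+n^{-1/4-4\eta}.\tag{2.8}$$
Let $\Theta$ and $\mathcal G$ be the primitives of $\check\theta$ and $\check G$ that vanish at $-\infty$. The difference in (2.8) equals
$$\mathbb E\big[\Theta(x-U_n')-\mathcal G(x-\bar U)\big]-(\check\theta-\check G)*\Phi(x).$$

The last term is bounded by $\int|\theta-G|e^{-t^2/2}\,dt/|t|\lesssim n^{-1/2}$. Indeed, for $|t|\le\log n$ we have $\theta=\chi=1$ and $|1-G|\lesssim t^2/\sqrt n$, and the rest of the integral is negligible.

By (2.7), the event $\omega\notin\Omega_0$ contributes $\lesssim n^{\beta+6\eta}\delta=n^{-1/4-4\eta}$ to the expectation.

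Now condition on $\omega\in\Omega_0$. We first remove the remainders $R_\ell$. Since $w(y+z)\le(1+T|z|)w(y)$, (2.7) gives
$$|\mathcal G(x-Y-A_\ell-R_\ell)-\mathcal G(x-Y-A_\ell)|\lesssim n^\beta\,T|R_\ell|\,(1+T|A_\ell|+T|R_\ell|)\,w(x-Y).$$
By (2.4), the conditional expectation of the right side is $\lesssim n^{\beta-1/4+\eta}w(x-Y)\le n^{-9\eta}w(x-Y)$, uniformly in $\ell\le2L$. The same bound holds for $\Theta$.

It remains to bound $\mathbb E[\Theta(x-Y-A_L)-\mathcal G(x-Y-A_{\bar N-k})\mid\omega]$. By (2.5) this equals $\int_{-\infty}^{x-Y}\check a$, where
$$a=\theta\varphi_\omega^L-G\varphi_\omega^Le^{Q(\psi_\omega)}=\theta\varphi_\omega^L\Big[(1-\chi)+\chi\big(1-e^{Q(\psi_\omega)-Q(\psi_0)}\big)\Big].$$
By (2.3), $|Q(\psi_\omega)-Q(\psi_0)|\lesssim n^{-\eta}$. Where $\chi\ne1$ we have $\operatorname{Re}\psi_0<-1$, hence $\operatorname{Re}\psi_\omega\le-\frac12$, and
$$|\varphi_\omega|^2=1+\frac{2\operatorname{Re}\psi_\omega}{\sqrt n}+\frac{|\psi_\omega|^2}n\le1-\frac1{2\sqrt n}.$$
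So $\varphi_\omega^L$ is negligible there. Consequently $a$ is tame, $a(0)=0$, and $|a|\lesssim n^{-\eta}$. Lemma 5.2(b) bounds the integral by $\lesssim n^{-\eta/2}w(x-Y)$.

Finally, $w(x-\bar U)\ge w(x-Y)/(1+T|\bar U-Y|)$. Jensen's inequality and (2.4) then give $w(x-Y)\lesssim\mathbb E[w(x-\bar U)\mid\omega]$ on $\Omega_0$. This proves (2.8).

**Step 4: conclusion.** Let $d=d_K$. Since $w$ has total variation $2$,
$$\mathbb Ew(x-\bar U)\le\mathbb Ew(x-Z)+4\delta\lesssim n^{-1/4},$$
and (2.1) follows from (2.7) and (2.8).

Let $d=d_W$. We have $\sup_y\int_{|x|\le2M}w(x-y)\,dx\lesssim n^{-1/4}$. So (2.7) and (2.8) give the required bound on the integral over $|x|\le2M$. For the rest,
$$\int_{|x|>2M}|\check\theta*\Delta'|\le\|\check\theta\|_1\int_{|x|>M}|\Delta'|+\|\Delta'\|_1\int_{|y|>M}|\check\theta|\lesssim\delta.$$
Here we used the tail bound in Lemma 5.5, the inequality $\|\Delta'\|_1\le2$, and the rapid decay of $\check\theta_0$. This proves (2.1) and the theorem. ∎

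## 3. Proof of Theorem 1.2

For the lower bound, apply Proposition 1.3 with $J=2$, $c_0<(1-\alpha)/2$, $b=n^{-1/2}\log n$ and $\varepsilon=c_1n^{-\alpha/2}$. The last term of (1.2) is negligible. Thus $d(U_n,Z)\le n^{-\alpha}$ if $c_1$ is small, and (1.3) gives the claim.

For the upper bound, fix $\eta>0$, put $\delta=n^{-\alpha}$, and take $\tilde h$ from Lemma 5.5. Let $W=S_n(\tilde h)/\|S_n(\tilde h)\|_2$. Lemmas 5.5 and 5.3(i) give
$$|\mathbb EW^4-3|\lesssim n^\eta\delta,\qquad\mathbb E|U_n'-W|\lesssim n^\eta\delta.$$
By (5.3), $d(W,Z)\lesssim(n^\eta\delta)^{1/2}$. Replacing $W$ by $U_n'$ costs at most $\mathbb E|U_n'-W|$ in $d_W$. By Markov's inequality, it costs at most $2(\mathbb E|U_n'-W|)^{1/2}$ in $d_K$. As $\eta$ is arbitrarily small, the theorem follows. ∎

## 4. Proof of Proposition 1.3

We first study a model in which the $\binom km$ summands are independent, and then realize it on the sphere.

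**Step 1: the model.** Put
$$\bar\xi=\frac{b\,(m-1)!}{n^{m-1}},\qquad v=\frac{m!}{n^m\varepsilon^2},\qquad a=\frac{\bar\xi}{1-J^{-2}},\qquad2a'=v+\bar\xi^2-a\Big(1+\frac1J\Big).$$
The hypotheses give $v\to0$ and $\bar\xi\le(1-1/J)v$, so $a'\ge0$. Let $\xi$ take the values $1,-1,-J$ with probabilities $a+a'$, $a'$, $aJ^{-3}$, and the value $0$ otherwise. Then
$$\mathbb E\xi=\bar\xi,\qquad\operatorname{Var}\xi=v,\qquad\mathbb E\xi^3=0,\qquad\mathbb P(\xi=1)\ge v/2.$$
With i.i.d. copies $\xi_i$, independent of $N$, let
$$\Xi_k=\varepsilon\sum_{i\le\binom km}(\xi_i-\bar\xi).$$
This variable has variance $\sigma_k$ and lives on the lattice $\varepsilon(\mathbb Z-g_k)$, where $g_k=\bar\xi\binom km$.

The distance from $Z$ to any lattice of span $\varepsilon$ has mean $(1+o(1))\varepsilon/4$. Across the gap of the lattice nearest to $0$, the function $\Phi$ increases by $(1+o(1))\varepsilon/\sqrt{2\pi}$. Hence $\Xi_n$ satisfies (1.3).

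**Step 2: the characteristic function of $\Xi_N$.** Let $f(s)=\mathbb Ee^{is\varepsilon(\xi-\bar\xi)}$. For $t=2\pi j/\varepsilon+s$, with $j\in\mathbb Z$ and $|s|\le\pi/\varepsilon$,
$$\mathbb Ee^{it\Xi_N}=\mathbb E\Big[e^{-2\pi ijg_N}f(s)^{\binom Nm}\Big].\tag{4.1}$$
Since $\mathbb P(|\xi_1-\xi_2|=1)\ge v/2$, we have $|f(s)|^2\le1-\frac v2(1-\cos s\varepsilon)$. Thus $|f(s)|^{\binom km}\le e^{-c\sigma_ks^2}$, and (4.1) is negligible when $|s|>\log n$.

Let $|s|\le\log n$, and put $r=\varepsilon^3+\varepsilon n^{-1/2}\ge1/n$. Write $f(s)^{\binom km}=e^{\sigma_k\lambda}$, where $\lambda=(\log f(s))/(\varepsilon^2v)$ and $\operatorname{Re}\lambda\le0$. Because $\mathbb E(\xi-\bar\xi)^3=O(bv)$ and $|\xi-\bar\xi|\le J+1$, Taylor's formula gives
$$\big|\lambda+s^2/2-\kappa_0s^4\big|\lesssim s^2r,\qquad\kappa_0=\frac{\varepsilon^2\,\mathbb E(\xi-\bar\xi)^4}{24v}\le(J+1)^2\varepsilon^2.$$

For $j=0$ we use $|\mathbb Ee^{\sigma_N\lambda}-e^\lambda|\le|\lambda|^2\operatorname{Var}\sigma_N$ to obtain
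$$\big|\mathbb Ee^{is\Xi_N}-e^{-s^2/2}(1+\kappa_0s^4)\big|\lesssim s^2r.\tag{4.2}$$

Next let $1\le|j|\le j_0=\lfloor\sqrt n/\log^2n\rfloor$, and put $\tau=2\pi jb=o(1)$. With $p_k=\mathbb P(N=k)$, the expression (4.1) equals $\sum_kp_ke^{-i\tau k}y_k$, where
$$y_k=\exp\{\sigma_k\lambda-2\pi ij(g_k-bk)\},\qquad|y_k|\le1.$$
For $|k-n|\le L$ we have $g_{k+1}-g_k=b(1+O(L/n))$ and $\sigma_{k+1}-\sigma_k=O(1/n)$. In this range, therefore, $|y_{k+1}-y_k|\lesssim|j|/n$ and $|y_k-y_n|\lesssim|j|/\sqrt n$.

By unimodality, the sequence $p_k$ has total variation $O(n^{-1/2})$. So $p_k(y_k-y_n)$ has total variation $\lesssim|j|/n$, and summation by parts gives
$$\Big|\sum_kp_k(y_k-y_n)e^{-i\tau k}\Big|\lesssim\frac{|j|}{n|\tau|}\le n^{-1/2}.$$
Also $|\sum_kp_ke^{-i\tau k}|=e^{-n(1-\cos\tau)}\le2e^{-2\pi^2nb^2}$. Therefore
$$|\mathbb Ee^{it\Xi_N}|\lesssim n^{-1/2}+e^{-2\pi^2nb^2}.\tag{4.3}$$

**Step 3: the distances for $\Xi_N$.** Let $F$ be the distribution function of $\Xi_N$. The Fourier–Stieltjes transform of $\Phi+\kappa_0\Phi^{(4)}$ is $e^{-t^2/2}(1+\kappa_0t^4)$. Apply (5.4) with cutoff $(2j_0+1)\pi/\varepsilon$, noting that $1/|t|\le\varepsilon/|j|$ when $j\ne0$. From (4.2) and (4.3),
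$$\|F-\Phi-\kappa_0\Phi^{(4)}\|_\infty\lesssim r+\varepsilon e^{-2\pi^2nb^2},\qquad r\le2n^{-c_0}\varepsilon^2.$$
This bounds $d_K(\Xi_N,Z)$. For $d_W$, integrate it over $|x|\le n^{c_0/2}$. The remaining integral of $|F-\Phi|$ is negligible, since Rosenthal's inequality gives $\mathbb E\Xi_N^{2p}\le C_p\,\mathbb E(1+\sigma_N)^p=O(1)$ for every integer $p\ge1$. So $\Xi_N$ satisfies (1.2).

**Step 4: realization on the sphere.** Keep $n$ fixed. For $x_1,\dots,x_m\in\mathbb S^q$ set
$$\langle x_1,\dots,x_m\rangle=\sum_{c=0}^qx_1^{(c)}\cdots x_m^{(c)},$$
where the superscripts denote coordinates. For $m=2$ this is the scalar product. Let $\varpi$ be a $1$-periodic step function that maps the uniform law on $[0,1]$ to the law of $\xi$, and define
$$h_\nu(x_1,\dots,x_m)=\varepsilon\big(\varpi(\nu\langle x_1,\dots,x_m\rangle)-\bar\xi\big).$$

Fix $k$, and let $(n_I)$ be integers, not all zero, indexed by the $m$-subsets of $[k]$. The function $\sum_In_I\langle x_I\rangle$ is real-analytic on the connected manifold $(\mathbb S^q)^k$. It is not constant: at $x_i=(s_i,0,\dots,0)$ with $s_i=\pm1$, it equals $\sum_In_I\prod_{i\in I}s_i$. Its critical set is therefore null, and its law is absolutely continuous.

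By the Riemann–Lebesgue lemma and Weyl's criterion, the variables $\nu\langle X_I\rangle$ modulo $1$ converge jointly to independent uniform variables as $\nu\to\infty$. Hence $(h_\nu(X_I))_I$ converges in law to independent copies of $\varepsilon(\xi-\bar\xi)$.

The kernels are uniformly bounded, so $\int h_\nu^2\,d\mu^{\otimes m}\to m!/n^m$, and
$$\Big|\int h_\nu(\cdot,x)\,\mu(dx)\Big|^2=\mathbb E\big[h_\nu(X_1,\dots,X_m)\,h_\nu(X_1,\dots,X_{m-1},X_{m+1})\big]\to0.$$
Centering $h_\nu$ in each variable and normalizing thus gives admissible kernels $\hat h_\nu$ with $|\hat h_\nu-h_\nu|\to0$. For $m=2$, the kernel $\hat h_\nu$ is a centered function of the scalar product. We may then also truncate its harmonic expansion and normalize again.

It follows that $S_n(\hat h_\nu)\to\Xi_n$ and $S_N(\hat h_\nu)\to\Xi_N$ in law, with bounded second moments. Both distances to $Z$ are continuous under such convergence; for $d_K$ this holds because $\Phi$ is Lipschitz. Taking $\nu=\nu(n)$ large and increasing $C$ completes the proof. ∎

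## 5. Auxiliary results

### 5.1 Background

For functions of independent variables $X_1,\dots,X_k$, let $\mathbb E_i$ denote integration in $X_i$. Let
$$\Pi_j=\sum_{|I|=j}\ \prod_{i\in I}(1-\mathbb E_i)\prod_{i\notin I}\mathbb E_i$$
be the $j$-th Hoeffding projection. Bourgain [4] (see also Kwapień [16]) proved that
$$\|\Pi_jF\|_p\le C_{j,p}\|F\|_p,\qquad1<p<\infty,\tag{5.1}$$
with a constant independent of $k$ and of the underlying laws.

For a symmetric degenerate kernel $g$ of order $m$, and $p\ge1$,
$$\|S_j(g)\|_p\le\max(1,\sigma_j/\sigma_n)\,\|S_n(g)\|_p.\tag{5.2}$$
For $j\le n$ this follows from the martingale property. For $j>n$, the variable $S_j(g)/\sigma_j$ is the average of the copies of $S_n(g)/\sigma_n$ over all $n$-subsets of $[j]$. In particular $\|S_N(g)\|_p\le C_p\|S_n(g)\|_p$.

Let $W=S_n(g)$ have a symmetric degenerate kernel of order $m$, unit variance and finite fourth moment. Then
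$$d_W(W,Z)+d_K(W,Z)\le C_m\big(|\mathbb EW^4-3|^{1/2}+n^{-1/2}\big),\tag{5.3}$$
by Döbler and Peccati [9, Theorem 1.3] and Döbler [8, Theorem 2.1].

Let $F$ be a distribution function, and let $F_0$ have bounded variation, bounded derivative and the same limits at $\pm\infty$. If $f,f_0$ are their Fourier–Stieltjes transforms, Esseen's inequality [14] states that, for $T>0$,
$$\|F-F_0\|_\infty\le C\int_{-T}^T\frac{|f(t)-f_0(t)|}{|t|}\,dt+\frac{C\|F_0'\|_\infty}T.\tag{5.4}$$

Finally, let $H=\mathbf 1_{[0,\infty)}$. There are smooth real functions $H_-,H_0,H_+$, whose derivatives are integrable with Fourier transforms supported in $[-1,1]$, such that
$$H_-\le H\le H_+,\qquad\|H_\pm-H\|_1=\pi,\qquad\|H_0-H\|_1=\frac\pi2,\qquad\int(H_0-H)=0.\tag{5.5}$$
They are rescalings of Beurling's extremal functions and of the best band-limited $L^1$ approximation of the sign function; see Vaaler [21].

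### 5.2 Smoothing inequalities

The first lemma is a standard use of (5.5).

**Lemma 5.1.** *Let $X$ be integrable with distribution function $F$, and let $\Delta=F-\Phi$. Let $K\in L^1$ have Fourier transform equal to $1$ on $[-T,T]$. Then*
$$\|\Delta\|_\infty\le\frac\pi{T\sqrt{2\pi}}+C\|K*\Delta\|_\infty,\qquad\|\Delta\|_1\le\frac{\pi+o(1)}{2T}+C\|K*\Delta\|_1,$$
*where $C$ is absolute and $o(1)$ depends only on $T\to\infty$.*

*Proof.* Put $K_\bullet(x)=TH_\bullet'(Tx)$. Then $K_\bullet*\Delta=K_\bullet*K*\Delta$ and $K_\bullet*F(x)=\mathbb EH_\bullet(T(x-X))$. Hence
$$F\le K_+*F=K_+*\Delta+K_+*\Phi\le C\|K*\Delta\|_\infty+\Phi+\frac\pi{T\sqrt{2\pi}},$$
and $H_-$ gives the opposite inequality.

For the second bound, write $\Delta=K_0*\Delta+(F-K_0*F)-(\Phi-K_0*\Phi)$. The middle term has $L^1$ norm at most $\pi/(2T)$. Since $\int(H-H_0)=0$, the last has norm at most
$$\frac1T\int|H-H_0|(y)\,\|\Phi'(\cdot-y/T)-\Phi'\|_1\,dy=o(1/T).\qquad∎$$

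**Lemma 5.2.** *Let $g\in C^2(\mathbb R)$ be supported in $[-T,T]$, with $|g|\le A_0$ and $T^2|g''|\le A_2$, where $0<A_0\le A_2$. Let $w(x)=(1+T|x|)^{-1}$.*

*(a) We have $|\check g|\le CA_2Tw^2$.*

*(b) If $g(0)=0$, then $\big|\int_{-\infty}^x\check g\big|\le C\sqrt{A_0A_2}\,\log(eA_2/A_0)\,w(x)$.*

*Proof.* Part (a) follows from the trivial bound and two integrations by parts. In (b), the integral equals $\check g_1(x)$, where $g_1(t)=ig(t)/t$. Landau's inequality gives $T\|g'\|_\infty\le2\sqrt{A_0A_2}$. Moreover $|g_1|\le\|g'\|_\infty$ and $|g_1'(t)|\le\min(\|g''\|_\infty,\,2\|g'\|_\infty/|t|)$. Insert these bounds into $|\check g_1|\le(\|g_1\|_1+T\|g_1'\|_1)\,w$. ∎

### 5.3 Inequalities for degenerate kernels

Let $W$ be a bounded function of $X_1,\dots,X_k$ with values in a real separable Hilbert space. Let $\nabla_iW$ be its increment when $X_i$ is replaced by an independent copy, and let $\mathbb E'$ integrate over that copy. With $\|\cdot\|$ the Hilbert–Schmidt norm, put
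$$\Gamma_W=\frac12\sum_i\mathbb E'[\nabla_iW\otimes\nabla_iW],\qquad\kappa(W)=\operatorname{Var}|W|^2-2\|\mathbb E\,W\otimes W\|^2.$$
For real centered $W$, this is the fourth cumulant. The next proof adapts the spectral method of Ledoux [17], its Poisson form due to Döbler and Peccati [10], and its Hilbert-valued form due to Bourguin and Campese [5].

**Lemma 5.3.** *Let $W=S_k(g)$, where $g$ is a bounded, symmetric, degenerate, Hilbert-valued kernel of order $r$. Assume $1\le r\le m$, $k\ge4m$ and $\mathbb E|W|^2\le m$.*

*(i) We have $\kappa(W)\ge-C/k$.*

*(ii) We have $\mathbb E\|\Gamma_W\|^2\le C(\operatorname{Var}|W|^2+1/k)$.*

*(iii) If $W$ is real and $Y=\mathbb E_k(W-\mathbb E_kW)^2$, then $\operatorname{Var}(kY)\le C(|\kappa(W)|+1/k)$.*

*Proof.* Write $g_I=g(X_I)$ and $\Sigma=\mathbb E\,W\otimes W$. We have
$$\Pi_{2r}(W\otimes W)=\sum_{I\cap I'=\emptyset}g_I\otimes g_{I'}.$$
The terms indexed by $(I,I')$ and $(K,K')$ are orthogonal unless $I\cup I'=K\cup K'$. In that case their inner product is $\mathbb E[\langle g_I,g_K\rangle\langle g_{I'},g_{K'}\rangle]$. This is nonnegative, because the two factors are conditionally i.i.d. given $X_{I\triangle K}$. Keeping only $K=I$ and $K=I'$ gives
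$$\mathbb E\|\Pi_{2r}(W\otimes W)\|^2\ge\frac{\binom{k-r}r}{\binom kr}\Big[(\mathbb E|W|^2)^2+\|\Sigma\|^2\Big].$$
Since $\mathbb E\|W\otimes W\|^2=\mathbb E|W|^4$, we obtain
$$0\le A:=\sum_{j=1}^{2r-1}\mathbb E\|\Pi_j(W\otimes W)\|^2\le\kappa(W)+C/k,$$
which proves (i).

The operator $\sum_i(\mathbb E_i-1)$ acts as $-j$ on the range of $\Pi_j$. Applied to $W\otimes W$, it gives $-2r\,W\otimes W+2\Gamma_W$. Hence
$$\Gamma_W=\sum_{j=0}^{2r-1}\Big(r-\frac j2\Big)\Pi_j(W\otimes W).\tag{5.6}$$
Thus $\mathbb E\|\Gamma_W\|^2\le r^2(\|\Sigma\|^2+A)$, which proves (ii).

For real $W$, exchangeability gives $\mathbb E(\nabla_iW)^4=4\mathbb E[W^3\nabla_iW]+6\mathbb E[W^2(\nabla_iW)^2]$. Summing and using (5.6),
$$\sum_i\mathbb E(\nabla_iW)^4=-4r\kappa(W)+12\operatorname{Cov}(W^2,\Gamma_W)\le-4r\kappa(W)+12rA.$$
Let $W_i=W-\mathbb E_iW=-\mathbb E'\nabla_iW$ and $u_i=W_i^2-\mathbb E_iW_i^2$. Then
$$\sum_i\mathbb E_iW_i^2=\Gamma_W-\frac12\sum_iu_i.$$
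The Hoeffding components of $u_i$ are indexed by sets of size at most $2r$ that contain $i$. By Cauchy–Schwarz and Jensen,
$$\mathbb E\Big(\sum_iu_i\Big)^2\le2r\sum_i\mathbb Eu_i^2\le2r\sum_i\mathbb E(\nabla_iW)^4.$$
As $\operatorname{Var}\Gamma_W\le r^2A$, the variance of $\sum_i\mathbb E_iW_i^2$ is at most $C(|\kappa(W)|+1/k)$.

This sum consists of the $k$ leave-one-out copies of the symmetric function $Y$. Each Hoeffding component of $Y$ has order $j\le2r$ and occurs in it $k-j\ge k/2$ times. Its variance is therefore at least $(k/2)^2\operatorname{Var}Y$, which proves (iii). ∎

The next lemma is a variant of the convex Poincaré argument [3], in the spirit of Chatterjee's second-order inequalities [7].

**Lemma 5.4.** *Let $W$ be bounded and Hilbert-valued, with $\mathbb E|W|^2\le m$, $\operatorname{Var}|W|^2\le\gamma$ and $\mathbb E\|\Gamma_W\|^2\le\gamma$. Let $\Psi$ be a real function such that both $|v|^2\pm\Psi(v)$ are convex and*
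$$|\Psi(v)-\Psi(v')|\le(|v|+|v'|)\,|v-v'|.\tag{5.7}$$
*If $\mathfrak m$ is a median of $\Psi(W)$, then $\mathbb P(|\Psi(W)-\mathfrak m|>u)\le C\gamma u^{-4}$ for $0<u\le1$.*

*Proof.* We may assume $\gamma u^{-4}\le1/4$. With $s=\mathbb E|W|^2$, the closed convex set
$$\mathcal C=\{v:\ |v|^2\le s+u,\ \ |v|^2+\Psi(v)\le s+\mathfrak m+u\}$$
contains $W$ with probability at least $1/4$. Let $\varrho=\operatorname{dist}(W,\mathcal C)$. By Cauchy–Schwarz, $\operatorname{Var}\varrho^2\ge\frac14\mathbb E\varrho^4$.

When $\varrho>0$, let $e$ be the unit vector from the nearest point of $\mathcal C$ towards $W$. By convexity, resampling $X_i$ decreases $\varrho^2$ by at most $2\varrho|\langle e,\nabla_iW\rangle|$. The Efron–Stein inequality $\operatorname{Var}F\le\sum_i\mathbb E(\nabla_iF)_-^2$ gives
$$\tfrac14\mathbb E\varrho^4\le8\,\mathbb E\big[\varrho^2\|\Gamma_W\|\big]\le8(\gamma\,\mathbb E\varrho^4)^{1/2}.$$
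So $\mathbb E\varrho^4\le C\gamma$. Outside an event of probability $C\gamma u^{-4}$, we then have $\varrho\le u$ and $|W|^2\ge s-u$. Comparing $W$ with its nearest point in $\mathcal C$ yields $\Psi(W)\le\mathfrak m+Cu$. Apply the same argument to $-\Psi$, and rescale $u$. ∎

### 5.4 Auxiliary results related to the upper bounds

In this subsection $h$ is admissible and $d(U_n,Z)\le\delta=n^{-\alpha}$ for one of the two distances, with $0<\alpha<1$. We fix $\eta>0$.

**Lemma 5.5.** *We have $\mathbb E[U_n'^2;\,|U_n'|>M]\lesssim\delta$. Moreover, there is a bounded, symmetric, degenerate kernel $\tilde h$ such that*
$$0\le1-\frac{|\tilde h|^2}{|h|^2}\lesssim\delta,\qquad\|S_n(h-\tilde h)\|_2^2\lesssim\delta,\qquad\|S_n(h-\tilde h)\|_1\lesssim n^\eta\delta,$$
*such that $\|S_n(\tilde h)\|_p\lesssim1$ for each fixed $p<\infty$, and such that*
$$\kappa(S_j(\tilde h))\lesssim n^\eta\delta+\frac{n-j}n,\qquad j\le n.$$

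*Proof.* For smooth compactly supported $f$, we have $|\mathbb Ef(U_n)-\mathbb Ef(Z)|\le\delta(\|f'\|_1+\|f'\|_\infty)$. Take $f(x)=x^2\zeta(4x/M)$ and $f(x)=x^4\zeta(x/M)$. Since $\mathbb EU_n^2=1$, this gives
$$\mathbb E[U_n^2;\,|U_n|>M/2]\lesssim\delta,\qquad\mathbb E[U_n^4;\,|U_n|\le M]-3\lesssim\delta.\tag{5.8}$$

Write $U_n'=F_0+F_1$, where $F_0=U_n'\mathbf 1_{\{|U_n'|\le M\}}$. The sequence $(|S_j(h)|-M/2)_+^2$ is a submartingale, and $\mathbb P(N\ge n)\ge1/3$. Hence
$$\mathbb EF_1^2\le4\,\mathbb E(|U_n'|-M/2)_+^2\le12\,\mathbb E(|U_n|-M/2)_+^2\lesssim\delta.$$

Because $F_0$ is bounded and symmetric, $\Pi_mF_0=S_n(\tilde h)$ for a bounded, symmetric, degenerate $\tilde h$. Then $\Pi_mF_1=S_n(h-\tilde h)$. By (5.1), $\|S_n(\tilde h)\|_p\le C_pM$. For $1<p\le2$ we have $|F_1|^p\le F_1^2$, so
$$\|S_n(h-\tilde h)\|_p\le C_p\|F_1\|_p\lesssim\delta^{1/p}.$$
Fix $p\in(1,2]$ so close to $1$ that $\delta^{1/p}\le n^\eta\delta$. We also have
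$$\mathbb EU_n'^2-2\,\mathbb EF_1^2\le\mathbb ES_n(\tilde h)^2\le\mathbb EU_n'^2.$$
This proves every assertion but the last.

Put $\tilde U=S_N(\tilde h)$ and $U^0=U_n\mathbf 1_{\{|U_n|\le M\}}$. By (5.2) and (5.8), $\|\tilde U-U^0\|_p\lesssim n^\eta\delta$, and every fixed moment of $\tilde U$ is $\lesssim1$. Since $\tilde U^4-(U^0)^4\le4|\tilde U|^3|\tilde U-U^0|$, Hölder's inequality and (5.8) give $\mathbb E\tilde U^4-3\lesssim n^\eta\delta$.

Expanding the fourth power shows that $\mathbb ES_j(\tilde h)^4=P(j/n)$ for all $j\ge0$, where $P$ is a polynomial of degree at most $4m$. We have $0\le P(j/n)\lesssim1$ for $j\le n$. By Lagrange interpolation at $4m+1$ well-separated points, the coefficients of $P$ are $\lesssim1$ in absolute value.

Since $\mathbb E(N/n-1)^i=O(1/n)$ for every $i\ge1$, we get $|\mathbb E\tilde U^4-P(1)|\lesssim1/n$. Therefore, for $j\le n$,
$$P(j/n)-3\lesssim n^\eta\delta+(n-j)/n.$$
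Together with $0\le1-\mathbb ES_j(\tilde h)^2\lesssim\delta+(n-j)/n$, this bounds the cumulant. ∎

**Lemma 5.6.** *In the setting of Section 2.2, there is a set $\Omega_0$ with $\mathbb P(\omega\notin\Omega_0)\lesssim n^{6\eta}\delta$ on which (2.3) holds.*

*Proof.* Define $\tilde V$ and $\tilde B$ from $\tilde h$ as $V$ and $B$ were defined from $h$. Lemma 5.5 and (5.2) give
$$\mathbb E|V-\tilde V|^2+\mathbb E(B-\tilde B)^2\lesssim\delta,\qquad\|\tilde B\|_p\lesssim1\quad(2\le p<\infty).$$
Hence $\mathbb P(B>n^\eta)\lesssim\delta$. For $m=1$ the vector $V$ is deterministic with $|V|=1$, and the proof is complete.

Let $m\ge2$. Then $\tilde V$ is an $L^2(\mu)$-valued degenerate $U$-statistic of order $m-1$, and
$$\mathbb E|\tilde V|^2\le n\binom k{m-1}\frac{m!}{n^m}\le m.$$
Since $\alpha<1/2$, Lemmas 5.5 and 5.3(i) give $|\kappa(S_{k+1}(\tilde h))|\lesssim n^\eta\delta$. Apply Lemma 5.3(iii) to $S_{k+1}(\tilde h)$, for which $Y=|\tilde V|^2/n$. Then apply Lemma 5.3(ii) to $\tilde V$. We obtain
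$$\operatorname{Var}|\tilde V|^2+\mathbb E\|\Gamma_{\tilde V}\|^2\lesssim n^\eta\delta.$$

For $t\ne0$ and $v\in L^2(\mu)$, let
$$\Psi_t(v)=\frac n{t^2}\int\Big(e^{itv/\sqrt n}-1-\frac{itv}{\sqrt n}\Big)\,d\mu,$$
so that $\psi_\omega(t)=t^2\Psi_t(V)/\sqrt n$. The integrand, with its prefactor, vanishes together with its derivative at $v=0$, and its second derivative has modulus $1$. So the real and imaginary parts of $\Psi_t$ satisfy the hypotheses of Lemma 5.4.

Take $u=n^{-\eta}$ and a grid of $O(n^\eta)$ nonzero points of $[-T,T]$ with mesh at most $Tu$. By Chebyshev's inequality and Lemma 5.4, the following hold outside an event of probability $\lesssim n^{6\eta}\delta$:

- $|V-\tilde V|\le u$ and $|\tilde V|^2\le m+u$;
- at each grid point, the real and imaginary parts of $\Psi_t(\tilde V)$ are within $u$ of their medians.

Let $\Omega_0$ be the set where these conditions and $B\le n^\eta$ hold, with the null set from Step 1 of Section 2.2 removed. The first two bounds in (2.3) are immediate. The third holds on the grid by (5.7), because $T^2/\sqrt n\lesssim1$. It extends to $[-T,T]$ by (2.2). ∎
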